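# Exact Topology Learning in Networks of Linear Dynamical Systems with Correlated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for passive topology learning with inputs of unknown color usually require the inputs at different nodes to be uncorrelated. This article shows that almost all of this requirement can be dropped. Call two inputs *in phase* if their cross-spectrum is real. Consider a stable network that is controllable from each node and has generic input auto-spectra. The parents, edge weights and dynamics of a node are determined by the output spectrum as soon as its input is in phase with *one* other input. This partner need not be known, and all other cross-spectra are arbitrary. Without a partner, the equation of the node is not determined. The reconstruction is a linear regression across frequencies, and it reports no false edge in the presence of hidden nodes or sensor noise. It extends to $r$ unmeasured drivers acting on all $n$ nodes with different lags, with the sharp threshold $2r+2\le n$. When all inputs are in phase, a flow network with known nodal dynamics is obtained in closed form from two frequencies, or from one if it is reciprocal.

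## 1 Introduction

Power grids, buildings and teams of communicating agents are networks of coupled dynamical systems. Their interconnections are often unknown, and probing them may be costly or forbidden. The topology must then be inferred from the fluctuations caused by unmeasured inputs.

Multivariate Wiener filtering recovers the moral graph of such a network [2]. Talukdar et al. [1] showed that in flow networks its spurious edges have constant phase $\pi$ and can be pruned, even when the inputs are colored. Later work treats finite samples [3], sparsely placed hidden nodes [4], and corrupted measurements in radial networks [5]. All of these results assume mutually uncorrelated inputs. In practice, loads and heat gains share causes such as weather and occupancy. A single correlated pair can already defeat the phase test (Section 3.1).

Existing treatments of correlated inputs substitute other prior knowledge. The closest work, by Veedu and Salapaka [6], represents structured correlations by latent nodes and applies a sparse plus low rank decomposition. Santos et al. [7] consider temporally white inputs with nearly homogeneous correlations. Rayas et al. [8] allow general correlation and color, but take the input spectral matrix as known. Prediction error methods [9, 10] use rational noise models together with structural information or measured excitations. This leaves open how much must be assumed about the correlations when the input spectra are unknown.

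*Our Contribution:* We give a sharp answer for a class of directed networks that contains the model of [1].

1. One unknown in-phase partner per node suffices, and is necessary (Theorems 2 and 3). The $\binom n2$ uncorrelated pairs assumed in [1] are thus replaced by as few as $\lceil n/2\rceil$ in-phase pairs. Directions, weights and nodal dynamics are recovered by linear least squares. Only the two partners and their parents need be measured, and the algorithm detects from the data when this is so.
2. If $r$ generic common drivers destroy every in-phase relation, a group of $2r+2$ nodes takes the place of a pair. The number $2r+2$ is optimal (Theorem 4).
3. If all inputs are in phase, the conservation law gives a closed formula that holds exactly when the network is identifiable (Theorem 5). No genericity of the network is needed.

Several ingredients come from other fields. The imaginary part of a cross-spectrum is used in brain imaging to discard instantaneous mixing [11]. Blind identification by decorrelating residuals appears in [12], and vanishing minors are a classical tool of factor analysis [13]. Lemma 4 is a counting argument in the spirit of [14]. The known null vector of a Laplacian is used in [15] to eliminate a common input spectrum. The linear algebra of Section 6 is related to the recursion of [16] and the isotropic Krylov spaces of [17]. The main new step is Theorem 1, which shows that linearizing the in-phase condition introduces no false solutions.

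Section 2 presents the model and Section 3 the learning problem. Section 4 derives the algorithm. Sections 5 and 6 treat common drivers and the closed formula, and Section 7 concludes.

## 2 Preliminaries

With $D=d/dt$, consider

$$S_i(D)x_i=\sum_{k\ne i}b_{ik}(D)x_k+p_i,\qquad i=1,\dots,n. \tag{1}$$

Here $S_i$ and $b_{ik}$ are real polynomials with $\deg S_i=l_i\ge1$ and $\deg b_{ik}<l_k$. The inputs $p_i$ are zero mean and jointly wide sense stationary, with spectral density matrix $N(\omega)$ and auto-spectra $\phi_k=N_{kk}$.

The network is *diffusive* if the $b_{ik}$ are nonnegative constants and $S_i(0)\ge\sum_kb_{ik}$. This covers the consensus, thermal and swing dynamics of [1]. Since $p_i$ is unmeasured, the scale of each equation is arbitrary, and we normalize $S_i$ to be monic.

Write (1) as $Y(D)x=p$. Let $y_i$ be row $i$ of $Y$, and put $G=Y^{-1}$ and $\Delta(s)=\operatorname{diag}(s^{l_k})$. Then

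$$Y\Delta^{-1}\to I,\qquad \Delta G\to I\qquad(s\to\infty). \tag{2}$$

We write $\hat\jmath=\sqrt{-1}$ and $A^\sim(s)=A(-s)^T$. For a real rational matrix, $A^\sim=A^*$ on the imaginary axis.

**Graphical Representation:** The *generative graph* has an edge from $k$ to $i$ when $b_{ik}\ne0$, and $k$ is then a *parent* of $i$. The row $y_i$ thus lists the parents of $i$, their weights, and the dynamics of $i$.

We measure $\tilde x=x_{\mathcal O}+\eta$, where $\mathcal O$ is a set of $m\ge3$ nodes and the sensor noise $\eta$ is jointly stationary with $p$. The orders of the measured nodes are known, and $\ell=\sum_{k\in\mathcal O}l_k$. Let $\bar{\mathcal O}$ consist of the measured nodes and their parents. Arrays indexed by $\mathcal O$ are extended by zeros when convenient. The spectral density of $\tilde x$ is

$$\Phi(\omega)=\Phi^0(\omega)+\sum_{k\in\bar{\mathcal O}}\phi_k(\omega)\,g_kg_k^*,\qquad g_k=G_{\mathcal O,k}(\hat\jmath\omega). \tag{3}$$

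The Hermitian matrix $\Phi^0$ collects the contributions of all cross-spectra, the remaining auto-spectra and the sensor noise. It is an arbitrary measurable function of $\omega$.

Only (3) at finitely many $\omega>0$ is used. The results therefore apply equally to the bilinear discretization in [1], which reparametrizes the frequency axis.

**Definition 1.** *In phase:* Two signals are in phase at $\omega$ if their cross-spectrum at $\omega$ is real. Uncorrelated signals are in phase. So are any two instantaneous mixtures of mutually uncorrelated colored sources, however many sources there are.

**Definition 2.** *Controllability:* The network is controllable from node $k$ if $\pi Y(s_0)=0$, with $s_0\in\mathbb C$ and $\pi\ne0$, implies $\pi_k\ne0$.

We use two assumptions.

* **(A1)** $\det Y$ has no zero in $\operatorname{Re}s\ge0$, except possibly a simple zero at $0$.
* **(A2)** The network is controllable from every node in $\bar{\mathcal O}$.

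The zero at the origin allows ungrounded networks, whose spectra for $\omega>0$ are defined through $\dot x$. Assumption (A2) holds for almost all physical parameters.

**Lemma 1.** *In a strongly connected diffusive network, before normalization, fix the weights, the orders and the constants $S_i(0)$. For almost every choice of the other coefficients of the $S_i$, the network is controllable from every node.*

**Proof.** We use the fact that a proper principal submatrix of an irreducible nonnegative matrix has strictly smaller spectral radius [18].

Let $B=[b_{ik}]$ and $P(\zeta)=\det(\operatorname{diag}\zeta-B)$. Since $P$ has degree one in each variable, a nontrivial factorization splits the variables into two sets. Comparing leading coefficients identifies the factors with the two corresponding principal minors. Setting all variables equal then makes the Perron root of $B$ an eigenvalue of a proper principal submatrix, which is impossible. Hence $P$ is irreducible, and $X_k=\{P=\partial P/\partial\zeta_k=0\}$ has codimension at least two in $\mathbb C^n$.

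If controllability from $k$ fails at $s_0$, then $(S_i(s_0))_i\in X_k$. For fixed $s_0\ne0$, this vector is a surjective affine function of the free coefficients. As $s_0$ varies, the bad coefficients therefore remain in a proper algebraic subset, whose real points have measure zero.

Finally, $Y(0)=cI-A$ for some irreducible $A\ge0$ with row sums at most $c$. Its proper principal submatrices are nonsingular, so controllability cannot fail at $0$. ∎

## 3 Topology Learning

The problem is to determine the rows $y_i$ from $\Phi$ on a finite set of frequencies $\Omega=\{\omega_1,\dots,\omega_F\}$.

### 3.1 Wiener Filtering with Correlated Inputs

Take $\dot x=-Lx+p$ on the path $1-2-3$, with

$$L=\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix},\qquad N(1)=\begin{bmatrix}2&1&0\\1&1&0\\0&0&1\end{bmatrix}. \tag{4}$$

At $\omega=1$ we find $(\Phi^{-1})_{13}=3-\hat\jmath$. The Wiener filter $-(\Phi^{-1})_{13}/(\Phi^{-1})_{11}$ is nonzero and its phase is not $\pi$. The criterion of [1] therefore retains the false edge $1-3$.

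### 3.2 A Phase Test on Residuals

We test the phase between candidate inputs instead.

**Definition 3.** *Admissible row:* A real polynomial row $u$ is admissible for $i\in\mathcal O$ if it vanishes outside $\mathcal O$ and $u\Delta^{-1}\to e_i^T$. Its *residual* is $u(D)\tilde x$.

**Definition 4.** *Partners:* Distinct nodes $i,j\in\mathcal O$ are partners if all their parents are measured and the residuals of $y_i$ and $y_j$ are in phase on $\Omega$.

**Lemma 2.** *Let $i,j$ and their parents be measured, and let $p_i,p_j$ be in phase on $\Omega$. Then $i,j$ are partners in each of the following cases:*

1. *There is no sensor noise.*
2. *The network is diffusive, $i$ and $j$ are not adjacent, and the $\eta_k$ are uncorrelated with each other and with $p$.*

**Proof.** The cross-spectrum of the residuals is $N_{ij}+\sum_kY_{ik}\overline{Y_{jk}}\,\Phi_{\eta_k}$. In the second case the terms $k=i,j$ vanish, and the others equal the real numbers $b_{ik}b_{jk}\Phi_{\eta_k}$. ∎

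The in-phase condition is bilinear in two unknown rows. To linearize it, put $[u,v]=u^\sim v-v^\sim u$. On the imaginary axis,

$$\operatorname{tr}([u,v]\,\Phi)=-2\hat\jmath\operatorname{Im}(u\Phi v^*). \tag{5}$$

Let $J_{ij}=e_ie_j^T-e_je_i^T$, so that $[y_i,y_j]=Y^\sim J_{ij}Y$. Let $\mathcal M_{ij}$ be the space of real polynomial matrices $M$, supported on $\mathcal O\times\mathcal O$, such that

$$M^\sim=-M,\qquad (\Delta^\sim)^{-1}M\Delta^{-1}\to c(M)J_{ij}\quad\text{for some }c(M)\in\mathbb R .$$

Apart from $c(M)$, there are $l_a+l_b$ free coefficients for each pair $a<b$ and $l_a$ for each diagonal entry. Thus $\dim\mathcal M_{ij}=m\ell+1$.

If $u,v$ are admissible for $i,j$, then $[u,v]\in\mathcal M_{ij}$ and $c([u,v])=1$. We discard the product structure and consider the linear system

$$M\in\mathcal M_{ij},\qquad c(M)=1,\qquad \operatorname{tr}\big(M(\hat\jmath\omega)\Phi(\omega)\big)=0\quad(\omega\in\Omega). \tag{6}$$

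For first order nodes, (6) is a regression of $\omega^2\operatorname{Im}\Phi_{ij}(\omega)$ on the $m^2$ functions $\omega\operatorname{Re}\Phi_{ab}(\omega)$, $a\le b$, and $\operatorname{Im}\Phi_{ab}(\omega)$, $a<b$.

## 4 Exact Reconstruction of the Generative Graph

By (3), the coefficient of $\phi_k$ in $\operatorname{tr}(M\Phi)$ is $(G^\sim MG)_{kk}$. The next theorem finds all $M$ for which these coefficients vanish.

**Theorem 1.** *Assume (A1) and (A2). If $M\in\mathcal M_{ij}$ and $(G^\sim MG)_{kk}\equiv0$ for all $k\in\bar{\mathcal O}$, then $M=c(M)[y_i,y_j]$.*

**Proof.** Put $K=\bar{\mathcal O}$ and $Z=G^\sim MG$, so that $Z^\sim=-Z$. We show that the block $Z_{KK}$ has no poles.

Let $\operatorname{Re}s_0<0$ and $k\in K$. By (A1), $ZY=G^\sim M$ is analytic at $s_0$. If row $k$ of $Z$ had a pole at $s_0$, its leading Laurent coefficient $\pi\ne0$ would satisfy $\pi Y(s_0)=0$. But $Z_{kk}\equiv0$ gives $\pi_k=0$, contradicting (A2). Hence $Z_{KK}$ has no pole in the open left half plane. Since $Z^\sim=-Z$, it has none in the open right half plane.

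By (A1), only the origin remains. If $\det Y(0)=0$, the principal part of $G$ at $0$ is $\psi\pi/s$, with a real column $\psi$ and a real row $\pi\neq0$ satisfying $\pi Y(0)=0$. The coefficient of $s^{-2}$ in $Z$ is $-\pi^T(\psi^TM(0)\psi)\pi$, which vanishes because $M(0)$ is skew-symmetric.

The coefficient of $s^{-1}$ has the form $\pi^Ta+b^T\pi$ for some rows $a,b$. It is symmetric because $Z^\sim=-Z$, so it equals $\pi^Th+h^T\pi$ with $h=(a+b)/2$. Its diagonal entries $2\pi_kh_k$ vanish for $k\in K$. By (A2), $h_k=0$ for $k\in K$, and so its $K\times K$ block is zero.

Thus $Z_{KK}$ is polynomial. By (2), $Z\to c(M)J_{ij}$ at infinity, and hence $Z_{KK}\equiv c(M)(J_{ij})_{KK}$. The matrix $M'=M-c(M)[y_i,y_j]$ is supported on $K\times K$, and we have shown that $(G_{KK})^\sim M'_{KK}G_{KK}=0$. By (2), $G_{KK}$ is invertible as a rational matrix. Therefore $M'=0$. ∎

The two rows can be read off from $[y_i,y_j]$.

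**Lemma 3.** *If $u\Delta^{-1}\to e_i^T$ and $v\Delta^{-1}\to e_j^T$, then rows $i$ and $j$ of $[u,v]$ span the same plane over $\mathbb R(s)$ as $u,v$. Under (A2), the only polynomial row $u$ in the span of $y_i,y_j$ with $u\Delta^{-1}\to e_i^T$ is $y_i$.*

**Proof.** Row $a$ of $[u,v]$ is $u_a(-s)v-v_a(-s)u$. The first claim follows because $u_iv_j-u_jv_i$ has leading term $s^{l_i+l_j}$ and so is not zero.

For the second claim, $t=uG$ is supported on $\{i,j\}$, and $tY$ is polynomial. The leading coefficient of $t$ at a pole $s_0$ would be a left null vector of $Y(s_0)$ vanishing at a third measured node. This contradicts (A2). So $t$ is polynomial, and (2) gives $t=e_i^T$. ∎

The next lemma passes from identities to finitely many data.

**Lemma 4.** *Let $\mathcal K$ be a subspace of a real vector space $\mathcal W$ with $\dim\mathcal W\le F$. Let $f(Q,\omega,\xi)$ be measurable, linear in $Q\in\mathcal W$, and polynomial in a real vector $\xi$. Suppose that for each $Q\notin\mathcal K$, the polynomial $f(Q,\omega,\cdot)$ is nonzero for all but finitely many $\omega$. Then, for almost every $(\omega_q,\xi_q)_{q\le F}$, the equations $f(Q,\omega_q,\xi_q)=0$, $q\le F$, imply $Q\in\mathcal K$.*

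**Proof.** Let $\mathcal W_q$ be the solution space of the first $q$ equations. Fix the first $q-1$ choices. If $\mathcal W_{q-1}$ contains some $Q\notin\mathcal K$, then $Q\notin\mathcal W_q$ for almost every $(\omega_q,\xi_q)$. By Fubini's theorem, for almost every sequence the dimension drops at each step until $\mathcal W_q\subseteq\mathcal K$. This takes at most $F$ steps. ∎

We now state the main result.

**Theorem 2.** *Assume (A1) and (A2), and let $F\ge m\ell+1$. Fix $\Phi^0$ arbitrarily. For almost every choice of the frequencies $\omega_q$ and the values $\phi_k(\omega_q)$, $k\in\bar{\mathcal O}$, the following hold for all distinct $i,j\in\mathcal O$.*

1. *System (6) is solvable if and only if $i$ and $j$ are partners. Its solution is then unique and equals $[y_i,y_j]$.*
2. *If $u,v$ are admissible for $i,j$ and their residuals are in phase on $\Omega$, then $u=y_i$ and $v=y_j$.*

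**Proof.** Apply Lemma 4 with $\mathcal W=\mathcal M_{ij}$, $\xi=(\phi_k)_{k\in\bar{\mathcal O}}$ and

$$f=\operatorname{tr}(M\Phi^0)+\sum_{k\in\bar{\mathcal O}}\phi_k\,(G^\sim MG)_{kk}(\hat\jmath\omega).$$

Let $\mathcal K$ be the subspace on which all the rational functions $(G^\sim MG)_{kk}$ in this sum vanish identically. The hypothesis of the lemma holds because a nonzero rational function has finitely many zeros. By Theorem 1, outside a null set,

$$\operatorname{tr}(M\Phi)=0\text{ on }\Omega\quad\Longrightarrow\quad M=c(M)[y_i,y_j]. \tag{7}$$

There are finitely many pairs, so one null set serves for all of them.

If (6) has a solution, it equals $[y_i,y_j]$ by (7). This matrix is then supported on $\mathcal O\times\mathcal O$, so by Lemma 3 the rows $y_i,y_j$ vanish outside $\mathcal O$. Their residuals are in phase by (5). Conversely, if $i,j$ are partners, then $[y_i,y_j]$ solves (6). This proves part 1.

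In part 2, $[u,v]$ solves (6), so $[u,v]=[y_i,y_j]$. Lemma 3 gives $u=y_i$ and $v=y_j$. ∎

**Remark 1.** Part 2 places no stability, sparsity or genericity requirement on a competing model. Take any network with the same measured orders and the same $\Phi$, with any hidden nodes and inputs. If node $i$ has a partner in that network, then its equation there is $y_i$. In particular, if all nodes are measured and each has a partner, the whole network is unique among networks with this property.

**Remark 2.** Genericity is required only of the frequencies and the auto-spectra, so every pattern of cross-correlations is covered. For example, start from arbitrary inputs and add to each an independent component with spectrum $\sum_{a=1}^F\theta_{ka}/(\omega^2+a^2)$. If the positive weights $\theta_{ka}$ have a joint density, however small they are, the conclusion holds almost surely for almost every $\Omega$. This follows from the invertibility of the Cauchy matrix $[1/(\omega_q^2+a^2)]$.

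The partner, the controllability and the genericity are all needed.

**Theorem 3.** *Let all nodes be measured without noise, and let all zeros of $\det Y$ lie in the open left half plane.*

1. *If node $i$ has no partner, then $y_i$ can be replaced by any nearby admissible row. The resulting stable network reproduces $x$ and preserves every in-phase pair of inputs.*
2. *Suppose the network is not controllable from $j$ and the inputs are uncorrelated. For every $i\ne j$ there is a line of admissible rows for $i$ whose residuals are uncorrelated with $p_j$, whatever the auto-spectra.*
3. *Let $Y=sI+L$ with $L=L^T$, and let $N=\phi(\omega)I$. Then a network with no edges, and with all inputs in phase, reproduces $x$.*

**Proof.** (1) Replace $y_i$ by $u$ and $p_i$ by $u(D)x$. The output and all other inputs are unchanged. Stability persists because the determinant is monic of fixed degree and its coefficients vary continuously.

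(2) Choose $\pi\neq 0$ with $\pi Y(s_0)=0$ and $\pi_j=0$. The nonzero polynomial row $\delta=\pi Y(s)/(s-s_0)$ satisfies $\deg\delta_k<l_k$ and $(\delta G)_j=0$. Taking real or imaginary parts of its coefficients, we may assume it is real. Every row $y_i+\epsilon\delta$ is admissible, and its residual is a filtered combination of inputs other than $p_j$.

(3) Here $\Phi=\phi(\omega)(L^2+\omega^2I)^{-1}$ is real. So is the spectral density of $(D+1)x$. ∎

Theorem 2 gives the following procedure. Its cost is polynomial in $m$, $\ell$ and $F$, and does not depend on the number of hidden nodes.

> **Algorithm 1: Topology Learning by Phase Regression**
>
> **Input:** estimates $\hat\Phi(\omega)$ for $\omega\in\Omega$, thresholds $\tau,\tau'$.
>
> **Output:** the equation and parents of each node that has a partner.
>
> For each pair of distinct nodes $i,j\in\mathcal O$:
>
> 1. Minimize $\sum_{\omega\in\Omega}|\operatorname{tr}(M\hat\Phi)|^2$ over $M\in\mathcal M_{ij}$ with $c(M)=1$. Discard the pair if the minimum exceeds $\tau$.
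> 2. Stack an unknown admissible row $u$ for $i$ on rows $i$ and $j$ of $M$. Set the coefficients of all $3\times3$ minors to zero, and solve these linear equations for $u$ by least squares.
> 3. Declare $k\ne i$ a parent of $i$ if some coefficient of $u_k$ exceeds $\tau'$ in absolute value.
> 4. Repeat Steps 2 and 3 for node $j$.

**Corollary 1.** *In the setting of Theorem 2, fix sufficiently small $\tau,\tau'>0$. If $\varepsilon=\max_\Omega\|\hat\Phi-\Phi\|$ is small enough, Algorithm 1 accepts exactly the pairs of partners and returns their exact parent sets. The coefficient errors are $O(\varepsilon)$.*

**Proof.** For exact data, the problem in Step 1 has full column rank by (7), and its minimum is zero exactly for partners. The system in Step 2 then has the unique solution $y_i$ by Lemma 3, so it also has full column rank. Least squares solutions and residuals are locally Lipschitz at a problem of full column rank. ∎

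Any consistent spectral estimator therefore gives consistent topology learning.

**Interpretation for Physical Flow Networks.** The residual of a correct flow balance is the injection at that node alone. An incorrect balance leaves some flow unaccounted for, and by controllability this flow carries a lagged copy of every injection. The lags produce an imaginary cross-spectrum with the second residual, weighted by the input auto-spectra. With generic colors, these contributions cannot cancel at all the test frequencies.

## 5 Unmeasured Common Drivers

A driver that reaches every node through a different filter may leave no pair in phase. Let $p=p^0+W(D)w$, where $w$ consists of $r$ drivers that are uncorrelated with $(p^0,\eta)$. Absorb their spectra into $W(\hat\jmath\omega)\in\mathbb C^{n\times r}$. Let $\phi$ now denote the $n$ auto-spectra of $p^0$, and let $G_{\mathcal O}$ consist of the measured rows of $G$. Then

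$$\Phi=\Phi^0+G_{\mathcal O}\big(\operatorname{diag}\phi+WW^*\big)G_{\mathcal O}^*.$$

Let $\mathcal I\subseteq\mathcal O$ have $2r+2$ nodes, and let $Y_{\mathcal I}$ consist of their rows. Suppose their parents are measured, there is no sensor noise, and their private inputs $p^0_i$ are pairwise in phase. Then $\operatorname{Im}(Y_{\mathcal I}\Phi Y_{\mathcal I}^*)=\operatorname{Im}(W_{\mathcal I}W_{\mathcal I}^*)$ has rank at most $2r$, so it is singular. No other admissible rows have this property.

**Theorem 4.** *Let all zeros of $\det Y$ lie in the open left half plane, and let the network be controllable from every node. Let $r\ge1$, $|\mathcal I|=2r+2$ and $F>2\ell\binom m{r+1}^2$. Fix $\Phi^0$ arbitrarily. For almost every choice of the frequencies and of the values of $\phi$ and $W$ at them, the following holds.*

*If $U$ consists of admissible rows for the nodes of $\mathcal I$ and $\operatorname{Im}(U\Phi U^*)$ is singular on $\Omega$, then $U=Y_{\mathcal I}$. When such a $U$ exists, it is computed by linear algebra, in polynomially many operations for fixed $r$.*

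**Proof.** Put $\rho=r+1$. Let $X^{(\rho)}$ be the matrix of $\rho\times\rho$ minors of $X$, indexed by $\rho$-element sets. By the Cauchy–Binet formula, $(XX')^{(\rho)}=X^{(\rho)}X'^{(\rho)}$.

*Linearization.* Expanding $(\sum_{a,b\in\mathcal I}X_{ab}\,e_a\wedge e_b)^\rho$ shows that the Pfaffian of $X_{\mathcal{II}}-X_{\mathcal{II}}^T$ is a signed sum of the minors $\det X_{AB}$ with $A\sqcup B=\mathcal I$. Write this sum as $\operatorname{tr}(CX^{(\rho)})$, with $C$ constant. For $Q_U=(U^\sim)^{(\rho)}CU^{(\rho)}$ we then have

$$\operatorname{tr}(Q_UX^{(\rho)})=\operatorname{Pf}\big(UXU^\sim-(UXU^\sim)^T\big). \tag{8}$$

Let $\mathcal W$ be the space of real polynomial matrices $Q$, indexed by $\rho$-element subsets of $\mathcal O$, such that

$$((\Delta^\sim)^{-1})^{(\rho)}\,Q\,(\Delta^{-1})^{(\rho)}\to c(Q)\,C\quad\text{for some }c(Q)\in\mathbb R .$$

Its dimension is at most $1+2\ell\binom m\rho^2\le F$. If $U$ is as in the theorem, then $Q_U$ solves the linear system

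$$Q\in\mathcal W,\qquad c(Q)=1,\qquad\operatorname{tr}(Q\Phi^{(\rho)})=0\ \text{ on }\Omega. \tag{9}$$

*Generic data.* For $Q\in\mathcal W$ put $Z=(G^\sim)^{(\rho)}QG^{(\rho)}$. Replace $(\phi,W)$ by $(t\phi,\sqrt t\,W)$ in $\operatorname{tr}(Q\Phi^{(\rho)})$. The coefficient of $t^\rho$ is $\operatorname{tr}\big(Z(\operatorname{diag}\phi+WW^*)^{(\rho)}\big)$. Its derivative in $\phi_k$ at $\phi=0$ is

$$\sum_{A,B\ni k}\pm Z_{BA}\,\det W_{A\setminus k}\ \overline{\det W_{B\setminus k}} .$$

These products of maximal minors are linearly independent polynomials in $(W,\overline W)$. Hence $\operatorname{tr}(Q\Phi^{(\rho)})$ vanishes identically in $(\phi,W)$ only if $Z_{AB}(\hat\jmath\omega)=0$ for all intersecting $A,B$. By Lemma 4, outside a null set every solution of (9) satisfies

$$Z_{AB}\equiv0\quad\text{whenever }A\cap B\ne\emptyset. \tag{10}$$

*Absence of poles.* Suppose row $A$ of $Z$ has a pole at $s_0$ with $\operatorname{Re}s_0<0$, and regard its leading coefficient $\gamma\neq0$ as a $\rho$-vector. Since $ZY^{(\rho)}$ is analytic at $s_0$, we have $\gamma Y(s_0)^{(\rho)}=0$. By controllability, the left kernel of $Y(s_0)$ is spanned by a single vector $\pi$ with no zero entry. Thus $\gamma$ is divisible by $\pi$ in the exterior algebra, and $\pi\wedge\gamma=0$.

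Choose $k\in A$. By (10), $\gamma_B=0$ whenever $k\in B$. For $k\notin B$, the coordinate $B\cup\{k\}$ of $\pi\wedge\gamma$ is therefore $\pm\pi_k\gamma_B$. This forces $\gamma=0$, a contradiction.

The same argument applied to $Z^\sim$ excludes poles in the right half plane, and there are none on the imaginary axis. By (2), $Z\equiv C$. Hence the only possible solution of (9) is $Q_{Y_{\mathcal I}}$, and so $Q_U=Q_{Y_{\mathcal I}}$.

*Recovery of the rows.* Regard (8) as a polynomial in $X$ over $\mathbb R(s)$, and let $u^i$ be the row of $U$ for node $i$. The entries above the diagonal inside the Pfaffian are the linear forms $-\operatorname{tr}([u^i,u^j]X)$. They are independent because $U$ has full row rank. The derivatives of order $r$ of the Pfaffian span exactly the space of these forms.

The solution of (9) thus determines the span of the matrices $[u^i,u^j]$ over $\mathbb R(s)$, and this equals the span of the $[y_i,y_j]$. Every $M$ in the latter span has $(G^\sim MG)_{kk}\equiv0$ for all $k$. By Theorem 1, its only possible element in $\mathcal M_{ij}$ with $c(M)=1$ is $[y_i,y_j]$. Hence $[u^i,u^j]=[y_i,y_j]$, and Lemma 3 gives $U=Y_{\mathcal I}$. Solving (9), forming this span, and finding $[y_i,y_j]$ and $y_i$ are linear problems of polynomial size for fixed $r$. ∎

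**Remark 3.** The threshold is sharp. Let all nodes be measured without noise, with all private inputs in phase. By Theorem 4, a known number $r$ of generic drivers is tolerated whenever $2r+2\le n$.

If $2r+1\ge n$ and $\Phi\succ0$, then *every* stable network $\tilde Y$ fits the data. At each frequency, a real congruence brings $\tilde Y\Phi\tilde Y^*$ to a direct sum of at most $r$ blocks

$$\begin{bmatrix}1&\hat\jmath\sigma\\-\hat\jmath\sigma&1\end{bmatrix}=(1-\sigma)I+\sigma\begin{bmatrix}1&\hat\jmath\\-\hat\jmath&1\end{bmatrix},\qquad0\le\sigma<1,$$

and possibly one scalar block. It is therefore a real positive definite matrix plus a positive semidefinite matrix of rank at most $r$.

## 6 A Closed Formula for Physical Flow Networks

Suppose now that all nodes are measured without noise and all inputs are in phase. Write a diffusive network, without normalization, as $Y(s)=\Sigma(s)+L$. The diagonal matrix $\Sigma$ of nodal dynamics is known, and the unknown Laplacian $L$ satisfies $L\mathbf 1=0$. For ungrounded first order networks, dividing each equation by its capacitance gives $\Sigma=sI$ and a directed Laplacian, so no parameter need be known.

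Fix frequencies $\omega_1,\omega_2$ at which $Y$ is invertible, $\operatorname{Im}\Sigma\succ0$, and $N_q=N(\omega_q)$ is real and positive definite. A real matrix $\tilde L$ *fits* if $\tilde L\mathbf 1=0$ and $(\Sigma+\tilde L)\Phi(\Sigma+\tilde L)^*$ is real at both frequencies. From the data form

$$\beta_q=\operatorname{Im}\left(\begin{bmatrix}I\\ \Sigma\end{bmatrix}\Phi\begin{bmatrix}I\\ \Sigma\end{bmatrix}^*\right)\Bigg|_{\omega_q},\qquad R=\beta_2\beta_1^{-1},\qquad v_0=\begin{bmatrix}\mathbf 1\\0\end{bmatrix},$$

$$\begin{bmatrix}V_1\\V_2\end{bmatrix}=\begin{bmatrix}v_0&Rv_0&\cdots&R^{n-1}v_0\end{bmatrix}.$$

**Theorem 5.** *The matrices $\beta_q$ are invertible. The matrix $L$ is the only one that fits if and only if $V_1$ is invertible, and then*

$$L=-V_2V_1^{-1}. \tag{11}$$

*For every $L$, this holds for almost every $(N_1,N_2)$. If $L$ is symmetric, the same statements hold among symmetric matrices using $\omega_1$ alone, with $\beta_2$ replaced by $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$.*

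**Proof.** The map $(a,b)\mapsto a+b\Sigma$ identifies $\mathbb R^{2n}$ with $\mathbb C^n$. Under it, $\beta_q$ is the imaginary part of a positive definite Hermitian form, so it is skew-symmetric and invertible.

Let $\Gamma(\tilde L)=\{(x,-\tilde Lx):x\in\mathbb R^n\}$. The condition at $\omega_q$ reads $[\tilde L\ \ I]\,\beta_q\,[\tilde L\ \ I]^T=0$, that is, $\beta_q\Gamma(\tilde L)^\perp=\Gamma(\tilde L)$. With the substitute for $\beta_2$, this condition says $\tilde L=\tilde L^T$.

Put $\sigma(a,b)=a^T\beta_1^{-1}b$, and call a subspace of half dimension *Lagrangian* if $\sigma$ vanishes on it. Then $\tilde L$ fits exactly when $\Gamma(\tilde L)$ is Lagrangian, is invariant under $R$, and contains $v_0$. Every such $\tilde L$ satisfies $V_2=-\tilde LV_1$. This proves uniqueness and (11) when $V_1$ is invertible.

Suppose $V_1$ is singular. The cyclic subspace of $v_0$ is then a proper subspace of $\Gamma=\Gamma(L)$. Choose a maximal proper invariant subspace $\Gamma'\subset\Gamma$ containing it, of codimension $e$. The operator $R$ is self-adjoint for $\sigma$. It therefore acts on the symplectic quotient $E=(\Gamma')^\sigma/\Gamma'$ of dimension $2e$, where $(\Gamma')^\sigma$ is the $\sigma$-orthogonal complement. Moreover, $\sigma$ vanishes on every cyclic subspace, because $\sigma(w,R^aw)=\sigma(R^aw,w)=0$.

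By maximality, any nonzero $w_0\in\Gamma/\Gamma'$ generates $\Gamma/\Gamma'$. A nearby $w\in E$ outside $\Gamma/\Gamma'$ generates a subspace of dimension at least $e$, which must be Lagrangian. Its preimage is an invariant Lagrangian that contains $v_0$ and is close to $\Gamma$ but different from it. It is therefore $\Gamma(\tilde L)$ for some $\tilde L\ne L$ that fits.

For genericity, the upper block of $\beta_q[L\ \ I]^T$ is $H_qN_q$, where

$$H_q=\operatorname{Im}Y^{-1}=-Y^{-1}(\operatorname{Im}\Sigma)\overline Y^{-1}$$

is invertible. In the coordinate $x$ on $\Gamma$, the operator $R$ thus acts as $H_2N_2N_1^{-1}H_1^{-1}$. The products $N_2N_1^{-1}$ include the open set of matrices with distinct positive eigenvalues, since $T\Lambda T^{-1}=(T\Lambda T^T)(TT^T)^{-1}$. Hence $\mathbf 1$ is a cyclic vector for some $(N_1,N_2)$, and the rational function $\det V_1$ is not identically zero.

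In the symmetric case, $R$ acts as $(H_1N_1)^{-1}$ and $P=-H_1$ is positive definite. The vector $\mathbf 1$ is cyclic exactly when $P^{-1/2}\mathbf 1$ is cyclic for $P^{1/2}N_1P^{1/2}$, which holds for almost every $N_1$. ∎

For reciprocal consensus dynamics, the formula says that the Laplacian is the tangent of the phase of the principal components.

**Corollary 2.** *Let $\dot x=-Lx+p$ with $L=L^T$ and $L\mathbf 1=0$, and let $N(\omega)$ be real and positive definite at some $\omega>0$. Suppose $\Phi(\omega)$ has simple eigenvalues and no eigenvector orthogonal to $\mathbf 1$. Scale each eigenvector so that its entries sum to one, and let $U$ have these vectors as columns. Then*

$$L=\omega\,(\operatorname{Im}U)(\operatorname{Re}U)^{-1}.$$

**Proof.** Choose a real basis $w_k$ with $Nw_k=\mu_k(L^2+\omega^2I)w_k$. Since $\Phi=(L+\hat\jmath\omega I)^{-1}N(L-\hat\jmath\omega I)^{-1}$, the vector $u_k=(\omega I+\hat\jmath L)w_k$ satisfies $\Phi u_k=\mu_ku_k$. The sum $\mathbf 1^Tu_k=\omega\mathbf 1^Tw_k$ is real, so the columns of $U$ are real multiples of the $u_k$. Finally, $\operatorname{Re}u_k=\omega w_k$ and $\operatorname{Im}u_k=Lw_k$. ∎

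**Illustration.** For example (4), the symmetric version of Theorem 5 at $\omega=1$ gives

$$V_1=\begin{bmatrix}1&0&-6\\1&-1&10\\1&-1&0\end{bmatrix},\qquad V_2=\begin{bmatrix}0&-1&16\\0&1&-26\\0&0&10\end{bmatrix}.$$

Here $\det V_1=10$, and (11) returns the path with its exact weights and without the false edge.

## 7 Conclusion

Passive topology learning does not require uncorrelated inputs. For a stable network that is controllable from each node and has generic input colors, one unknown in-phase partner determines the equation of a node, and a linear regression finds it. Hidden nodes and sensor noise can make the regression reject a pair, but cannot make it accept a wrong equation. Up to $\lfloor n/2\rfloor-1$ generic common drivers can be tolerated, and no more.

These are exact identifiability and consistency results. The constant in Corollary 1 depends on the network and the spectra, and may be large when the colors are nearly equal or the partners are far apart. Optimal observation lengths and numerical performance are not studied here.
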